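# SMOOTHED BOUNDS ON CHANGES TO MAP CONFIGURATIONS WITH APPLICATIONS TO ADAPTIVE UPDATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive algorithms update the maximum *a posteriori* (MAP) configuration of a graphical model in time nearly proportional to the number $m$ of variables that change. In the worst case, however, an arbitrarily small update changes all $n$ variables. We bound $m$ for arbitrary factors when the unary log-factors are perturbed by independent noise. Fix the noise level, the domain size $d\ge2$, and the size of the update in log-probability. On chains with Gaussian noise, the worst-case expectation of $m$ is $\Theta(\sqrt n)$ if one factor is updated independently of the noise, and $\Theta(n^{2/3})$ if the update may depend on the noise. For bounded treewidth and any noise of bounded density, the expectation is $O(n^{1-\varepsilon})$ for both kinds of update, where $\varepsilon>0$ depends only on $d$ and the treewidth. No single exponent serves all $d$: already on trees, $\varepsilon=O(1/\log\log d)$. These bounds give sublinear expected times for exact MAP updates on perturbed chains and bounded-degree trees.

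***Index Terms***— MAP configuration, model updates, smoothed analysis, hidden Markov models, cluster trees

## 1. INTRODUCTION

Many uses of graphical models, such as predicting the effect of a mutation, call for the MAP configuration of a model that differs slightly from one already solved. Acar, Ihler, Mettu and Sümer [1, 2] showed that a cluster tree supports such an update in $O(m\log(n/m))$ time when $m$ of the $n$ variables change, and they found $m$ to be small in their experiments. This leaves a basic question: *how large is $m$?* The worst case is uninformative, because two unrelated configurations may be tied. We therefore use smoothed analysis [3], in which an adversary chooses the model and a little noise is then added.

Several lines of earlier work concern the stability of optima. Isolation bounds [4, 5] show that a perturbed optimum does not change at all, but in general only under updates of size $O(1/n)$. Stronger stability is known for particular problems with i.i.d. data [6, 7] and for data generated by a two-state hidden Markov model (HMM) [8]; these results do not allow adversarial factors. Quantitative results for general lattice systems in a random field [9] control spatial averages, which do not bound the number of changed variables. Finally, problems of bounded treewidth have randomized *approximate* solutions of low sensitivity [10], whereas adaptive inference must follow the exact optimum. We know of no earlier sublinear bound on $m$ for arbitrary factors and updates of constant size, even on chains.

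In this paper we prove the following bounds on the worst-case expectation of $m$. The domain size $d$, the noise level and the update size are constants, and factors may include hard constraints.

| Model and noise | One factor, updated independently of the noise | Update may depend on the noise |
|---|---|---|
| Chain, Gaussian | $\Theta(n^{1/2})$ | $\Theta(n^{2/3})$ |
| Treewidth $\tau$, bounded density | $O(n^{1-\varepsilon(d,\tau)})$ | $O(n^{1-\varepsilon(d,\tau)})$ |
| Tree with large $d$, Gaussian | $\Omega(n^{1-O(1/\log\log d)})$ | $\Omega(n^{1-O(1/\log\log d)})$ |

The intuition is that of Imry and Ma [11]: two fixed configurations that differ in $m$ places have scores about $\sqrt m$ apart. The difficulty is that the competing configurations are selected by the noise, from exponentially many. Our results show that this selection does not affect the square-root law for a fixed update on a chain. On trees it can remove almost all of the saving, but never all of it.

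## 2. BACKGROUND

Consider a factor graph with variables $x_1,\dots,x_n$, each taking at most $d$ values, and factors $f_j(X_j)\ge0$ whose product is not identically zero. The perturbed *score* of a configuration is
$$S(x)=\sum_j\log f_j(X_j)+\sum_i h_i(x_i),$$
where all the numbers $h_i(s)$ are independent. The noise is *Gaussian* if each is $N(0,\sigma^2)$, and *$\phi$-bounded* if each has a density at most $\phi$. Distinct configurations of finite score are almost surely not tied, and we ignore this null event. Treewidth refers to the graph that joins two variables when they share a factor. A *chain*, such as an HMM, has only unary factors and factors on consecutive variables.

An *update of size $\Delta>0$* adds to $S$ a real function $\psi$ with $\max\psi-\min\psi\le\Delta$. We write $m$ for the Hamming distance between the old and new MAP configurations. The update is *oblivious* if it modifies one factor and is fixed before the noise is drawn.

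Let $m^*(\Delta)$ be the largest distance from the MAP configuration to a configuration whose score is within $\Delta$ of optimal. Every update of size $\Delta$ satisfies $m\le m^*(\Delta)$, even if it depends on the noise, touches many factors, or alters the graph.

## 3. BOUNDING CHANGES TO MAP CONFIGURATIONS

We first treat chains, using a shift of the noise that follows the dynamic programming recursion. We then use cluster trees to handle bounded treewidth, and finally construct trees on which many variables change.

### 3.1. Paths and Chains

The influence of an oblivious update decays with distance, whatever the factors are.

**Theorem 1.** *Consider a singly-connected factor graph with Gaussian noise and an oblivious update of size $\Delta$. If the path from the updated factor to a variable contains $L$ variables, including that one, then the variable changes with probability at most $(\Delta/\sigma)\sqrt{2d/L}$.*

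The proof uses a discrete version of the adapted shifts familiar from stochastic analysis [12].

*Proof.* Call the variables on the path $x_1,\dots,x_L$. Condition on the noise of all other variables and maximize those variables out. Discard values that occur in no configuration of finite score. The score becomes
$$c(x_1)+\sum_{t<L}\theta_t(x_t,x_{t+1})+\sum_{t\le L}h_t(x_t),$$
and the update adds to $c$ a function whose range has length at most $\Delta$. Define $V_L=h_L$ and
$$V_t(s)=h_t(s)+\max_{s'}\,[\theta_t(s,s')+V_{t+1}(s')].$$

Fix a set $Z$ of values of $x_L$. Let $Z_t$ be the set of values of $x_t$ whose optimal continuation ends in $Z$. Note that $Z_t$ depends only on $h_{t+1},\dots,h_L$. With $\max\emptyset=-\infty$, put
$$\Gamma(h)=\max_{s\in Z_1}(c+V_1)(s)-\max_{s\notin Z_1}(c+V_1)(s).$$
If the update moves $x_L$ out of $Z$, then it moves $x_1$ out of $Z_1$, so $0<\Gamma\le\Delta$.

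Define shifted noise by
$$\tilde h_t(s)=h_t(s)+(\Delta/L)\,\mathbf 1\{s\in Z_t\}.$$
From a value $s\in Z_t$, the old optimal continuation receives the bonus at every step, so it remains optimal. Thus each value in $Z_1$ stays in $Z_1$ and gains $\Delta$. It also follows that a new optimal continuation ending outside $Z$ visits none of the old sets $Z_t$, and so gains nothing. Therefore
$$\Gamma(\tilde h)\ge\Gamma(h)+\Delta. \tag{1}$$

By downward induction, $\tilde h_{t+1},\dots,\tilde h_L$ determine $h_{t+1},\dots,h_L$, and hence $Z_t$. Given them, $\tilde h_t$ is Gaussian with mean $(\Delta/L)\mathbf 1_{Z_t}$ and covariance $\sigma^2I$. By the chain rule, the relative entropy of the law of $\tilde h$ with respect to that of $h$ is $\Delta^2\,\mathbb E\sum_t|Z_t|/(2\sigma^2L^2)$. Now (1) and Pinsker's inequality give
$$\Pr(0<\Gamma(h)\le\Delta)\le\Pr(\Gamma(\tilde h)>\Delta)-\Pr(\Gamma(h)>\Delta)\le\frac{\Delta}{2\sigma L}\Big(\mathbb E\sum_t|Z_t|\Big)^{1/2}.$$

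Finally, choose $Z$ uniformly at random. If $x_L$ changes, it moves out of $Z$ with probability $1/4$. Also $\mathbb E|Z_t|\le d/2$. Jensen's inequality bounds the probability of a change by $4\cdot\frac{\Delta}{2\sigma L}\sqrt{dL/2}$, as claimed. □

On chains this leads to tight bounds for both kinds of update.

**Theorem 2.** *Consider a chain with Gaussian noise, and let $\delta=\Delta/\sigma$. Every oblivious update of size $\Delta$ satisfies*
$$\mathbb E\,m\le4\delta\sqrt{dn}.$$
*Moreover, for a constant $C_d$ depending only on $d$,*
$$\mathbb E\,m^*(\Delta)\le C_d\,(\delta n)^{2/3}.$$
*For $1/n\le\delta\le\sqrt n$, binary chains attain both orders of growth. The second is attained by a noise-dependent update to one unary factor.*

*Proof.* Summing Theorem 1 over the two sides of the update, of lengths $n_1+n_2=n$, gives
$$\mathbb E\,m\le\delta\sqrt{2d}\,(2\sqrt{n_1}+2\sqrt{n_2})\le4\delta\sqrt{dn}.$$

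For the second bound, bisect the chain recursively: each segment $U$ splits into its middle variable and two segments of length at most $|U|/2$. Let $y$ have score within $\Delta$ of optimal. Working from the top down, pin each middle variable to its value in $y$ and re-optimize the unpinned variables. This process starts at the MAP configuration and ends at $y$. The step for $U$ changes only variables in $U$, and it lowers the score by some $\lambda_U\ge0$, where $\sum_U\lambda_U\le\Delta$.

If $\lambda_U<\eta$, this step has the same effect as adding $\eta$ to one value of the middle variable, in the chain $U$ with its neighbors pinned. There are at most $d^3$ feasible choices of that value and the neighbors' values. Let $N_U(\eta)$ be the total number of changes caused by all these oblivious updates. It does not depend on $y$, and the first bound gives
$$\mathbb E\,N_U(\eta)\le4d^{7/2}(\eta/\sigma)\sqrt{|U|}.$$

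For $B>0$, set $\eta_U=\Delta\min(|U|/B,2)$. The segments with $\lambda_U\ge\eta_U$ have total length at most $B$, so
$$m^*(\Delta)\le B+\sum_UN_U(\eta_U).$$
At depth $t$ there are at most $2^t$ segments, each of length at most $\ell=n2^{-t}$. Their expected contribution is $O_d(\delta n\min(\sqrt\ell/B,\,2/\sqrt\ell))$. These terms decay geometrically on both sides of $\ell=2B$, and so they sum to $O_d(\delta n/\sqrt B)$. Take $B=(\delta n)^{2/3}$.

For the lower bounds, use a *rigid block* of $B\ge\delta^2$ binary variables constrained to be equal. Its two scores differ by an $N(0,2B\sigma^2)$ variable. Adding $\Delta$ to one value of its first variable therefore flips the block with probability $\Omega(\delta/\sqrt B)$. Taking $B=n$ gives the first lower bound.

For the second, use $\lfloor n/B\rfloor$ independent blocks with $B=\lceil(\delta n)^{2/3}\rceil$. The expected number of blocks that can be flipped is $\Omega(1)$. By independence, at least one can be flipped with probability $\Omega(1)$. □

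### 3.2. Models of Bounded Treewidth

On a balanced binary tree, summing Theorem 1 gives only $O(n/\sqrt{\log n})$. A polynomial saving requires combining the noise from many branches, and the next theorem does so.

**Theorem 3.** *For all $d$ and $\tau$ there are $\varepsilon>0$ and $C$ such that every model of treewidth at most $\tau$ with $\phi$-bounded noise satisfies, for all $\Delta>0$,*
$$\mathbb E\,m^*(\Delta)\le C\,(\phi\Delta)^{1/3}\,n^{1-\varepsilon}.$$

We associate with each cluster a measure of how likely two distant solutions are to be nearly tied. We then show that this measure halves every constant number of levels. By adding isolated variables, we may assume $n\ge10$.

#### 3.2.1. Balanced Cluster Trees

Regard each $h_i$ as a separate unary *noise factor*. A *cluster* $v$ is a set of factors, and its *size* $|v|$ is the number of noise factors in it. Its *boundary* $X_v$ consists of the variables that occur both inside and outside $v$. We need a variant of the cluster tree of [1] in which every split is balanced. It follows from standard separator arguments.

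**Lemma 1.** *There is a binary tree of clusters, rooted at the set of all factors, in which every boundary has at most $\omega=50(\tau+1)$ variables. Clusters of size less than 10 are leaves. Every other cluster $v$ is partitioned into two children of sizes between $0.4|v|$ and $0.6|v|$.*

*Proof.* For any nonnegative weights on the variables, one can delete at most $10(\tau+1)$ variables so that each remaining component has at most a tenth of the total weight. To do so, repeatedly delete a lowest bag of a tree decomposition whose subtree still holds more than a tenth, and discard that subtree.

To split $v$, apply this to the variables whose noise factors lie in $v$, and again to $X_v$. Let $Y$ be the union of the deleted sets. The factors of $v$ that meet a given component of the graph minus $Y$ form an *item*, and each factor of $v$ lying entirely on $Y$ is an item by itself. Give each item two coordinates: its size divided by $|v|$, and its number of variables in $X_v\setminus Y$ divided by $\omega$. Both are at most $1/10$.

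The fractional selections of items that take exactly half of each coordinate form a nonempty polytope. A vertex of it has at most two fractional entries. Rounding these to the nearest integer yields two groups, each holding at most $0.6$ in each coordinate. A boundary variable of a group lies in $Y$ or in $X_v$, so there are at most $20(\tau+1)+0.6\omega=\omega$ of them. □

At each leaf, enlarge $X_v$ to include all its variables, of which there are at most $\omega+9$. Let $V_v(a)$ be the maximum score of the factors in $v$ given the assignment $a$ to $X_v$. Call $a$ a *state* if $V_v(a)$ is finite. The set of states is deterministic and has at most $D=d^{\omega+9}$ elements.

The maximizing assignment is the *extension* of $a$. It is almost surely unique, since every non-boundary variable has its noise factor in $v$. At a descendant $u$ it induces a state $a|u$, and it restricts to the extension of that state.

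For states $a,a'$ of $v$, let $F_v(a,a')=V_v(a)-V_v(a')$. Let $q_v(a,a')$ be the fraction of noise factors $h_i$ in $v$ for which the two extensions disagree on $x_i$. Both quantities depend only on the noise in $v$. Define $\rho_v$ as the least number such that
$$\Pr\big(q_v(a,a')\ge q,\ F_v(a,a')\in J\big)\le\rho_v|J|/q^2 \tag{2}$$
for all states $a,a'$, all $q>0$ and all intervals $J$.

**Lemma 2.** *(i) Every cluster has $\rho_v\le d\phi$.*

*(ii) Let $u$ be a descendant of $v$. Suppose that events $\mathcal E(b,b')$ depend only on the noise in $u$, and that $\Pr(\mathcal E(b,b'),\,F_u(b,b')\in J)\le R|J|$ for all states $b,b'$ and intervals $J$. Then*
$$\Pr\big(\mathcal E(a|u,a'|u),\ F_v(a,a')\in J\big)\le D^2R|J|.$$

*Proof.* (i) Let $h_i$ belong to $v$. Suppose the extension of $a$ sets $x_i=s$ and that of $a'$ does not. On this event, $F_v(a,a')$ equals $h_i(s)$ plus a function of the other noise. Hence the event occurs together with $F_v(a,a')\in J$ with probability at most $\phi|J|$. Summing over $s$, averaging over $i$ and applying Markov's inequality bounds the left side of (2) by $d\phi|J|/q$. Only $q\le1$ matters.

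(ii) On the event $(a|u,a'|u)=(b,b')$, the difference $F_v(a,a')$ equals $F_u(b,b')$ plus a function of the noise outside $u$. Condition on that noise and sum over $b,b'$. □

#### 3.2.2. Combining Independent Clusters

The difference $F_u$ includes contributions from many disjoint subclusters. These contributions need not be independent, because the state used in each subcluster depends on all the noise. The next lemma identifies a situation in which those states are forced. For a descendant $z$ of $w$, write
$$I(w,z)=\{c|z:\ c\text{ is a state of }w\}.$$

**Lemma 3.** *Let $w_1,\dots,w_K$ be disjoint descendants of $u$, and let $z_j$ be a descendant of $w_j$ with $\rho_{z_j}\le\rho$. Fix a set $A$ of states of $u$, states $b,b'\in A$, and $q>0$. Let $\mathcal E$ be the event that, for every $j$,*

- *the map $c\mapsto c|z_j$ is a bijection from $A$ onto $I(w_j,z_j)$, and*
- *$q_{z_j}(b|z_j,b'|z_j)\ge q$.*

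*Then for every interval $J$,*
$$\Pr\big(\mathcal E,\ F_u(b,b')\in J\big)\le\frac{2^{D+1}\rho|J|}{q^2\sqrt K}.$$

*Proof.* Condition throughout on the noise outside $z_1,\dots,z_K$. There is then a fixed function $W$ such that
$$V_u(c)=\max_{s=(s_1,\dots,s_K)}\Big[W(c,s)+\sum_jV_{z_j}(s_j)\Big].$$
Each set $I(w_j,z_j)$ now depends only on the noise in $z_j$. Fix possible values $A_1,\dots,A_K$ of these sets, with probabilities $p_1,\dots,p_K>0$.

We claim that, for each $c\in A$, the maximizer $s^c$ is the same in all outcomes of $\mathcal E$ with these values. Take two such outcomes, with maximizers $s^c$ and $\tilde s^c$. In the first outcome,
$$W(c,s^c)+\sum_jV_{z_j}(s^c_j)\ \ge\ W(c,\tilde s^c)+\sum_jV_{z_j}(\tilde s^c_j),$$
and the inequality is strict unless $s^c=\tilde s^c$. Sum over $c\in A$. Both $(s^c_j)_{c\in A}$ and $(\tilde s^c_j)_{c\in A}$ list each element of $A_j$ once, so all the terms $V_{z_j}$ cancel. If any maximizer differed, we would obtain $\sum_cW(c,s^c)>\sum_cW(c,\tilde s^c)$. The second outcome would give the opposite inequality. This proves the claim.

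On these outcomes, then, $F_u(b,b')$ is a constant plus $\sum_jF_{z_j}(s_j,s_j')$, for fixed states $s_j,s_j'$. Let $\mu_j$ be the law of the $j$th summand, restricted to the event that $I(w_j,z_j)=A_j$ and $q_{z_j}(s_j,s'_j)\ge q$. This measure has mass at most $p_j$, and by (2) its density is at most $R=\rho/q^2$. By adding mass, we can dominate $\mu_j/p_j$ by a probability measure with density at most $R/p_j$.

We use the following consequence of theorems of Rogozin and Ball; see [13]. A sum of independent real variables with densities at most $R_j$ has density at most $\sqrt2\,(\sum_jR_j^{-2})^{-1/2}$. It follows that these outcomes contribute at most
$$\Big(\prod_jp_j\Big)\frac{\sqrt2\,R|J|}{(\sum_jp_j^2)^{1/2}}\ \le\ \Big(\prod_jp_j\Big)\frac{\sqrt2\,R|J|}{K^{3/2}}\sum_j\frac1{p_j}$$
to the probability. The second step compares the quadratic and harmonic means. Now sum over $A_1,\dots,A_K$. For each $j$, the sum of $(\prod_ip_i)/p_j$ is the number of possible values of $A_j$, which is at most $2^D$. □

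We next show that the situation in Lemma 3 cannot be avoided over many levels.

**Lemma 4.** *There is an integer $H\ge1$, depending only on $D$, with the following property. If $|v|\ge10\cdot2.5^H$ and $\rho_u\le\rho$ for every proper descendant $u$ within depth $H$ of $v$, then $\rho_v\le\rho/2$.*

*Proof.* Put $\beta=1/(128D^2)$. Choose $K=2^\kappa$, and then an integer $T$, so large that
$$\frac4\beta\cdot D^2\,2^{2D+1}\cdot\frac{64}{\beta^2\sqrt K}\le\frac14,\qquad 2.5^\kappa\cdot\frac{2D+32/\beta^2}{T}\le\frac\beta4. \tag{3}$$
Let $H=\kappa(2^T-1)$. Fix $a,a',q,J$ as in (2), and write $F=F_v(a,a')$.

Independently of the noise, take a random descent $v=u_0,u_1,\dots,u_H$, choosing each child with probability proportional to its size. Define
$$Q_t=q_{u_t}(a|u_t,a'|u_t),\qquad M_t=\Pr(Q_H\ge q/2\mid u_t,\text{ noise}).$$
For fixed noise, both sequences are martingales with values in $[0,1]$, and $Q_t\ge qM_t/2$. We divide the event $\{Q_0\ge q,\ F\in J\}$ into two cases.

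*Case 1: $M_0<\beta$.* Here the disagreements are concentrated in a few descendants. Let $Q'=Q_H\mathbf 1\{Q_H\ge q/(4\beta)\}$. Then
$$\mathbb E[Q'\mid\text{noise}]\ge q-\frac q2-\beta\cdot\frac q{4\beta}=\frac q4.$$
By Lemma 2(ii), $\Pr(Q_H\ge s,\,F\in J)\le D^2\rho|J|/s^2$ for every $s>0$. Integrating this tail gives $\mathbb E[Q'\mathbf 1\{F\in J\}]\le8\beta D^2\rho|J|/q$. Hence Case 1 has probability at most
$$32\beta D^2\rho|J|/q^2=\rho|J|/(4q^2).$$

*Case 2: $M_0\ge\beta$.* Fix the noise for the moment. Starting from $[0,H]$, repeatedly split each interval into two equal parts by removing an open middle gap of length $\kappa$. Generation $i$, for $0\le i\le T$, consists of $2^i$ disjoint intervals with integer endpoints. Choose $i$ uniformly from $\{0,\dots,T-1\}$. Then choose a uniform interval $[t_0,t_3]$ of generation $i$, with parts $[t_0,t_1]$ and $[t_2,t_3]$.

Let $r(s,t)=|I(u_s,u_t)|$. Call the descent *regular* for the chosen interval if
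$$r(t_0,t_1)=r(t_0,t_3)=r(t_2,t_3)\quad\text{and}\quad|M_{t_3}-M_{t_0}|\le\beta/4. \tag{4}$$
For a fixed descent, $r$ takes values in $\{1,\dots,D\}$ and cannot decrease on passing to a subinterval. If $\bar r_i$ is its average over generation $i$, the first condition therefore fails with probability at most
$$\frac2T\sum_{i<T}(\bar r_{i+1}-\bar r_i)\le\frac{2D}T.$$
Martingale increments over disjoint intervals are orthogonal, so
$$\mathbb E(M_{t_3}-M_{t_0})^2\le\frac1T\sum_{i<T}2^{-i}\le\frac2T.$$
By Chebyshev's inequality, (4) fails with total probability at most $(2D+32/\beta^2)/T$.

Now form a random *window*, whose law does not depend on the noise. Choose the interval as above and descend to $u=u_{t_1}$. Let $w_1,\dots,w_K$ be all the descendants of $u$ at level $t_2$. From each $w_j$, descend randomly to a cluster $z_j$ at level $t_3$.

An ordinary descent from $u$ visits each $w_j$ with probability at least $0.4^\kappa$. By (3), the probability that any of the window's $K$ descents is irregular is thus at most $\beta/4$. Since $\mathbb E M_{t_0}\ge\beta$, we also have $M_{t_0}\ge\beta/2$ with probability at least $\beta/2$. So with probability at least $\beta/4$ the window is *good*, meaning that $M_{t_0}\ge\beta/2$ and all $K$ descents are regular.

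In a good window, let $A=I(u_{t_0},u)$. This set contains $a|u$ and $a'|u$. Its image at $z_j$ lies in $I(w_j,z_j)$, and by (4) the set $A$, its image and $I(w_j,z_j)$ have equal cardinality. Moreover $M_{t_3}\ge\beta/4$ at each $z_j$, so $Q_{t_3}\ge\beta q/8$ there. The event of Lemma 3 therefore holds for $A$, $a|u$ and $a'|u$, with threshold $\beta q/8$.

Finally, fix the window and let the noise be random. Lemma 3, a union bound over $A$, and Lemma 2(ii) give
$$\Pr(\text{window is good},\ F\in J)\le D^2\,2^{2D+1}\,\frac{64\rho|J|}{\beta^2q^2\sqrt K}.$$
Averaging over windows, Case 2 has probability at most $4/\beta$ times this quantity. By (3), that is at most $\rho|J|/(4q^2)$. Adding the two cases proves the lemma. □

#### 3.2.3. From Near Ties to Updates

*Proof of Theorem 3.* Constants below depend only on $d$ and $\tau$. A descendant within depth $H$ of $v$ has size at least $0.4^H|v|$. Starting from Lemma 2(i) and iterating Lemma 4, we get
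$$\rho_v=O(\phi|v|^{-\gamma}),\qquad\gamma=\frac1{H\log_22.5}\in(0,1). \tag{5}$$

Let $u$ have sibling $u'$. Let $N_u(\eta)$ be the largest $q_u(s,s')$ over pairs of states for which
$$F_u(s,s')+F_{u'}(t,t')\in[0,\eta]$$
for some states $t,t'$ of $u'$. The siblings have independent noise, so (2) gives $\Pr(N_u(\eta)\ge q)\le D^4\rho_u\eta/q^2$. Hence $\mathbb E\,N_u(\eta)\le2D^2\sqrt{\rho_u\eta}$.

Let $y$ have score within $\Delta$ of optimal, and let $y_v$ be its restriction to $X_v$. For a cluster $v$ with children $u,u'$, define
$$\lambda_v=V_v(y_v)-V_u(y_u)-V_{u'}(y_{u'})=F_u(y_v|u,\,y_u)+F_{u'}(y_v|u',\,y_{u'}).$$
These numbers are nonnegative, and their sum telescopes to $\max S-S(y)\le\Delta$.

Follow the clusters $v$ containing $h_i$ from the root to a leaf. The value of $x_i$ in the extension of $y_v$ starts as its MAP value and ends as $y_i$. The distance from the MAP configuration to $y$ is therefore at most
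$$\sum_{u\ne\text{root}}|u|\,q_u(y_v|u,\,y_u),$$
where $v$ denotes the parent of $u$.

For $B>0$, set $\eta_u=\Delta|u|/B$. The clusters $u$ with $\lambda_v>\eta_u$ have total size at most $2B$. Every other term is at most $|u|N_u(\eta_u)$, a bound that does not depend on $y$. By (5),
$$\mathbb E\,m^*(\Delta)\le2B+O\Big(\sqrt{\phi\Delta/B}\,\sum_u|u|^{(3-\gamma)/2}\Big)=2B+O\Big(\sqrt{\phi\Delta/B}\;n^{(3-\gamma)/2}\Big).$$
The last step holds because the sizes of the clusters containing each $h_i$ decrease geometrically. Taking $B=(\phi\Delta)^{1/3}n^{1-\gamma/3}$ proves the theorem with $\varepsilon=\gamma/3$. □

### 3.3. Lower Bounds on Trees

The square-root bound does not extend from chains to trees, and the exponent in Theorem 3 must depend on $d$.

**Theorem 4.** *Let the noise be Gaussian, with $\sigma=\Delta=1$. For infinitely many $n$, there are a singly-connected model and an oblivious update with*

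*(i) $\mathbb E\,m=\Omega(n^{2/3}/\log n)$, using binary variables and factors on at most three variables;*

*(ii) $\mathbb E\,m=\Omega(n^{1-C/\log\log d})$, using factors on at most two variables, for each sufficiently large fixed $d$. Here $C$ is an absolute constant.*

*Proof.* Both models have a binary root variable. Let $F$ be the optimal score with root value 1 minus that with root value 0. Suppose that, with probability at least $1/2$, we have $|F|<s$ for an integer $s$, and the two conditional optima differ in at least $N$ variables. For some integer $e$, this happens together with $F\in(e,e+1)$ with probability at least $1/(4s)$. Give root value 0 a bonus of $e$, and let the update raise it to $e+1$. Then
$$\mathbb E\,m\ge N/(4s). \tag{6}$$

(i) Take $K=2^t$ rigid blocks of length $K^2$. Over their first variables, build a complete binary tree in which each node is constrained to be the exclusive-or of its children. Then $n=\Theta(K^3)$, and the two conditional optima differ on at least one whole block.

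Flipping a block and its $t$ ancestors preserves feasibility and flips the root. Choose the block whose two scores are closest. Its gap is the least absolute value of $K$ independent $N(0,2K^2)$ variables, and so has expectation $O(1)$. The choice is independent of the ancestors' noise, so $\mathbb E|F|=O(\log n)$. Markov's inequality and (6) give the result.

(ii) Let $R=\lfloor\log_2d\rfloor$, $k=16R$ and $s_t=500^{t+1}$. We construct a random model in which each level multiplies the number of changes by $\Omega(k)$ but the gap by only $O(1)$. A model of depth 0 is one binary variable. A model of depth $t+1$ has a binary root, a *selector* variable $z$, and $k$ independent models of depth $t$, with roots $x_1,\dots,x_k$.

Choose $i$ uniformly from $\{0,\dots,R-1\}$. The selector has two groups of $2^i$ values, and a hard constraint makes the root indicate the group. Each value $z$ receives an independent uniform codeword $c_z\in\{0,1\}^k$. For each $j$, add the log-factor $-s_t\mathbf 1\{x_j\ne c_{z,j}\}$.

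Call a model of depth $t$ *good* if $|F|<s_t$ and its conditional optima differ in at least $(k/8)^t$ variables. We show by induction that this has probability at least $15/16$, over the construction and the noise. The case $t=0$ is immediate.

Condition on the $k$ submodels and their noise, and let $\bar F_j$ be the $j$th gap clipped to $[-s_t,s_t]$. Up to a common constant, and apart from the root's noise, selector value $z$ has optimal score
$$Y_z=\sum_j(c_{z,j}-\tfrac12)\bar F_j+h(z).$$
These are i.i.d. centered sub-Gaussian variables with variance proxy at most $ks_t^2$. If $g_i$ is the expected maximum of $2^i$ copies, then $g_0=0$ and $g_R\le s_t\sqrt{2kR}$. The expected absolute difference between the two group maxima is $2(g_{i+1}-g_i)$. Its average over $i$ is $2g_R/R<12s_t$. Including the root's noise gives $\mathbb E|F|\le14s_t$, and so $\Pr(|F|\ge s_{t+1})<1/32$.

By Hoeffding's inequality, more than $k/8$ submodels fail to be good with probability at most $e^{-k/128}$. Some two codewords are at distance less than $k/4$ with probability at most $4^Re^{-k/8}\le e^{-k/32}$. For large $k$, these probabilities sum to less than $1/32$.

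When neither event occurs, the codewords chosen by the two conditional optima differ at $k/8$ or more good submodels. The root of a good submodel follows its codeword bit, because its gap is less than $s_t$. Each such submodel thus contributes at least $(k/8)^t$ changes. This completes the induction.

Fix a construction that is good with probability at least $15/16$ over the noise. It has $k^t\le n\le2k^t$ variables, and (6) gives
$$\mathbb E\,m\ge(k/4000)^t/2000=\Omega\big(n^{1-\log4000/\log k}\big).$$
Since $k=\Theta(\log d)$, this is the stated bound. □

Our proof of Theorem 3 gives an $\varepsilon$ far smaller than Theorem 4 permits. The best exponent for a given $d$ remains open.

## 4. APPLICATIONS TO ADAPTIVE UPDATES

We close by translating the bounds into running times and describing models that contain the required noise. Here $d$, $\Delta$ and the noise level are constants.

### 4.1. Update Times

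After one factor is modified, the algorithm of [1, Theorem 2] takes expected time $O(k(1+\log(n/k)))$. Here $k=\min(1+rm,n)$, $r$ is the maximum degree, and the constant depends on $d$ and on the cut size of the spanning tree used.

On a chain with Gaussian noise, Theorem 2 therefore gives expected time $O(\sqrt n\log n)$ for an oblivious update. The bound is $O(n^{2/3}\log n)$ if the factor and its modification are chosen after seeing the noise. With $\phi$-bounded noise and bounded treewidth, degree and cut size, Theorem 3 gives $O(n^{1-\varepsilon}\log n)$. This case includes all trees of bounded degree.

The noise need only be drawn once. In a sequence of oblivious updates, every intermediate model is fixed independently of the noise, so the bounds hold at each step, however long the sequence. For a noise-dependent sequence, each step changes at most $2m^*(\Delta)$ variables as long as the *cumulative* update has size at most $\Delta$. Some such restriction is necessary, since a cumulative change of order $\sigma\sqrt n$ can steer a rigid chain to a tie.

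### 4.2. Sources of Noise

Consider an HMM whose state $s$ emits $N(\mu_s,I)$, with affinely independent means. Suppose the observations are an arbitrary fixed signal plus independent standard Gaussian vectors $g_t$. The random part of the log-likelihood at time $t$ is $(\langle g_t,\mu_s\rangle)_s$, and its covariance is positive definite on vectors with zero sum. Up to a constant common to all states, it is thus distributed as $N(0,\sigma^2I)$ plus an independent Gaussian vector, for some $\sigma>0$ depending only on the means. After conditioning on the second vector, Theorems 1 and 2 apply. Measurement noise alone therefore gives the bounds, for any transition matrix and even if the signal does not follow the model.

Theorem 3 also covers perturb-and-MAP with unary Gumbel noise [14] on models of bounded treewidth. For discrete observations, such as the DNA sequences in [1], the noise must be added explicitly, and the guarantees concern the exact MAP configuration of the perturbed model.

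## 5. REFERENCES

[1] U. A. Acar, A. T. Ihler, R. R. Mettu, and Ö. Sümer, "Adaptive updates for MAP configurations with applications to bioinformatics," in *IEEE Workshop on Statistical Signal Processing*, 2009.

[2] Ö. Sümer, U. A. Acar, A. T. Ihler, and R. R. Mettu, "Adaptive exact inference in graphical models," *J. Mach. Learn. Res.*, vol. 12, 2011.

[3] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *J. ACM*, vol. 51, 2004.

[4] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," *SIAM J. Comput.*, vol. 35, 2006.

[5] M. P. Friedlander, "Smoothed analysis of stability radii over 0/1 polytopes," arXiv:2611.01584, 2026.

[6] D. J. Aldous, C. Bordenave, and M. Lelarge, "Dynamic programming optimization over random data: The scaling exponent for near-optimal solutions," arXiv:0710.0857, 2007.

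[7] S. Chatterjee and S. Ray, "On the stability of solutions to random optimization problems under small perturbations," arXiv:2410.21513, 2024.

[8] J. Lember and A. Koloydenko, "Infinite Viterbi alignments in the two state hidden Markov models," arXiv:0711.0928, 2007.

[9] P. Dario, M. Harel, and R. Peled, "Quantitative disorder effects in low-dimensional spin systems," arXiv:2101.01711, 2021.

[10] T. Gima, S. Kumabe, and Y. Yoshida, "Courcelle's theorem for Lipschitz continuity," arXiv:2506.21118, 2025.

[11] Y. Imry and S.-K. Ma, "Random-field instability of the ordered state of continuous symmetry," *Phys. Rev. Lett.*, vol. 35, 1975.

[12] J.-M. Bismut, *Large Deviations and the Malliavin Calculus*, Birkhäuser, 1984.

[13] M. Rudelson and R. Vershynin, "Small ball probabilities for linear images of high-dimensional distributions," *Int. Math. Res. Not.*, 2015.

[14] G. Papandreou and A. L. Yuille, "Perturb-and-MAP random fields: Using discrete optimization to learn and sample from energy models," in *ICCV*, 2011.
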